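# Tight Approximation Ratios for Vector Scheduling with Submodular Penalties on Parallel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheduling of $d$-dimensional jobs on $m$ identical machines when jobs may be rejected. A solution pays its largest load in any coordinate plus a nonnegative submodular penalty for the rejected set. Cheng and Wang gave a $(2-1/m)\min\{r,d\}$-approximation, where $r$ bounds the ratio between any two coordinates of the same job. We give a combinatorial $\max\{2-1/m,\,r\}$-approximation, a $(2+\varepsilon)$-approximation for every fixed $d$, and a combinatorial $O(\log d/\log\log d)$-approximation in general. The first two results are best possible when $m$ is part of the input and the penalty is given by a value oracle. For every fixed rational $r\ge1$ and unrestricted $d$, the optimal deterministic polynomial-time ratio is exactly $\max\{2,r\}$, assuming the Exponential Time Hypothesis when $r>2$. For every fixed $d$, the infimum of the achievable ratios is $2$.

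## 1. Introduction

The study of approximation algorithms for multiprocessor scheduling goes back to Graham, who showed that list scheduling has ratio $2-1/m$ on $m$ machines [1] and that the longest processing time (LPT) rule has ratio at most $4/3$ [2]. Bartal et al. [3] allowed jobs to be rejected and added their individual penalties to the makespan.

In the vector scheduling problem of Chekuri and Khanna [4], a job loads its machine in $d$ coordinates. Without rejection, this problem has an approximation scheme for fixed $d$ [4], and even an efficient one [5]. For arbitrary $d$, Harris and Srinivasan [6] and Im et al. [7] obtained the ratio $O(\log d/\log\log d)$. Sandeep [8] ruled out $(\log d)^{1-\varepsilon}$ unless NP has zero-error randomized quasi-polynomial-time algorithms.

Submodular penalties model economies of scale in rejection. For such penalties, Liu and Li [9] obtained the ratio $2-1/m$ when $d=1$. For $m=1$, Liu, Li, and Zhu [10] gave an $e/(e-1)$-approximation and a combinatorial $\min\{r,d\}$-approximation, where $r$ is the largest ratio between two coordinates of one job. Cheng and Wang [11] treated the common generalization, vector scheduling with submodular penalties on parallel machines (VSSP-PM). Their ratio $(2-1/m)\min\{r,d\}$ is, to our knowledge, the best published for this problem.

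We improve the dependence on both parameters.

* **Dependence on $r$.** We replace the product $(2-1/m)r$ by the maximum $\max\{2-1/m,r\}$, using a combinatorial algorithm (Theorem 5). Under the Exponential Time Hypothesis (ETH), the ratio $r-\varepsilon$ is impossible in polynomial time when $m$ and $d$ are unrestricted, even without rejection (Theorem 12).
* **Dependence on $d$.** We obtain the ratio $2+\varepsilon$, for any $m$ and $r$, in time $f(d,\varepsilon)$ times a fixed polynomial (Theorem 8). When both $m$ and $d$ are fixed, the ratio drops to $e/(e-1)+\varepsilon$ (Corollary 9).

Two adaptations of known arguments complete the picture: an $O(\log d/\log\log d)$-approximation based on [7] (Theorem 11), and an oracle lower bound of $2$ based on [12] (Theorem 13). Together, our algorithms strictly improve the guarantee of [11] whenever $m\ge2$, $d\ge2$, and $r>1$. We also show that for fixed $r$, quasi-polynomial time suffices for a ratio logarithmic in $r$ (Proposition 15).

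Section 2 defines the problem and proves three lemmas. Section 3 contains the algorithms, Section 4 the lower bounds, and Section 5 our conclusions.

## 2. Preliminaries

**Definition 1** (see [13]). A function $\pi:2^J\to\mathbb R_{\ge0}$ is *submodular* if $\pi(S\cup S')+\pi(S\cap S')\le\pi(S)+\pi(S')$ for all $S,S'\subseteq J$.

An instance $I$ of VSSP-PM has $m$ identical machines, a set $J$ of $n$ jobs with nonnegative vectors $\mathbf p_j=(p_j^1,\dots,p_j^d)$, and a submodular function $\pi$, which need not be monotone. Quantities indexed by jobs are extended to sets by summation, so $\mathbf p(S)=\sum_{j\in S}\mathbf p_j$. The task is to partition $J$ into $(A_1,\dots,A_m,R)$ so as to minimize
$$\max_{i\in[m]}\|\mathbf p(A_i)\|_\infty+\pi(R).$$
We call the first term the *makespan*. As in [11], let
$$r=\max_{j\in J}\frac{\max_k p_j^k}{\min_k p_j^k},$$
with $r=\infty$ if some entry is zero.

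We assume that $m\le n$, that all data are integers after a common scaling, and that $\pi$ is given by a value oracle. The size $|I|$ includes the bit length of the oracle's values. The function $A\mapsto\pi(J\setminus A)$ is submodular. Its sum with any additive function can therefore be minimized over the subsets of a given set by a combinatorial polynomial-time algorithm [14].

The *size* of job $j$ is $q_j=\|\mathbf p_j\|_\infty$, and $J_T=\{j:q_j\le T\}$. Let $C(A)$ be the least makespan of a schedule of $A$. Fix an optimal solution, with machine sets $A_1^*,\dots,A_m^*$ and accepted set $A^*$, and write
$$C^*=C(A^*),\qquad P^*=\pi(J\setminus A^*),\qquad \mathrm{OPT}=C^*+P^*.$$
If $\mathrm{OPT}=0$, minimizing $\pi(J\setminus A)$ over $A\subseteq J_0$ solves the instance. Every algorithm below checks this first, so we assume $1\le\mathrm{OPT}\le\pi(J)$. Among the powers of two in $[1,2\pi(J)]$, there is then a value $Z$ with
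$$\mathrm{OPT}\le Z\le2\,\mathrm{OPT}.\tag{1}$$

For finite $r$ and $T>0$, define the auxiliary weights
$$w_j^T=\frac{q_j}{r-(r-1)q_j/T},\qquad j\in J_T.\tag{2}$$
The denominator lies in $[1,r]$ and is nonincreasing in $q_j$.

**Lemma 2.** *If $\|\mathbf p(S)\|_\infty=L\le T$, then $w^T(S)\le L$.*

*Proof.* Assume $S\ne\varnothing$, and let $q_0$ be the largest size in $S$. Consider a coordinate in which some job of $S$ has entry $q_0$. Every other job $j$ contributes at least $q_j/r$ there, so $L\ge q_0+(q(S)-q_0)/r$. Since $L\le T$,
$$q(S)\le rL-(r-1)q_0\le L\bigl(r-(r-1)q_0/T\bigr).$$
For $j\in S$, the denominator in (2) is at least $r-(r-1)q_0/T$. The claim follows. □

**Lemma 3.** *Let $A\subseteq J_T$ and $W=w^T(A)/m$. The LPT rule, applied to the sizes $q_j$, schedules $A$ with makespan at most*
$$\max\{\,rW,\ W+(1-1/m)T\,\}.$$

*Proof.* Assume $A\neq\varnothing$. Take a machine of largest total size, and let $z$ be the size of its last job. Let $A'$ consist of this job and all jobs before it in the LPT order. Each $j\in A'$ has $q_j\ge z$, so $q_j\le w_j^T(r-(r-1)z/T)$. Before receiving its last job, the machine had total size at most $(q(A')-z)/m$. The makespan is thus at most
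$$\frac{q(A')-z}{m}+z\le W\Bigl(r-(r-1)\frac zT\Bigr)+\Bigl(1-\frac1m\Bigr)z.$$
The right side is affine in $z\in[0,T]$, and its endpoint values are the two stated terms. □

The next lemma does not involve $r$. It combines multiplicative weights [15] with threshold rounding, a standard tool for submodular penalties [10, 16]. For a vector $x\in[0,1]^B$, its *level sets* are $A_\theta=\{j\in B:x_j\ge\theta\}$ for $0<\theta\le1$. At most $n+1$ of them are distinct.

**Lemma 4.** *Given $B\subseteq J$, rationals $Z>0$ and $0<\delta\le1/2$, and rational functions $a_1,\dots,a_K:B\to[0,1]$, one can compute $x\in[0,1]^B$ with the following property. If $A^*\subseteq B$, $P^*\le Z$, and $a_k(A^*)\le1$ for all $k$, then*
$$a_k(A_\theta)\le\frac{1+2\delta}{\theta}\ \ \text{for all }k,\theta,\qquad\int_0^1\pi(J\setminus A_\theta)\,d\theta\le P^*+\delta Z.\tag{3}$$
*The algorithm is combinatorial and runs in time polynomial in its input size and $1/\delta$.*

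*Proof.* Add the constant set function $a_0(S)=1$. Put $\eta=\delta^2/(2n)$ and $\tau=\lceil(K+1)/\eta^2\rceil$, and start with $u_0=\dots=u_K=1$. In round $t=1,\dots,\tau$, set $y_k^t=u_k/\sum_lu_l$ and choose $S_t\subseteq B$ minimizing
$$\pi(J\setminus S)+\frac Z\delta\sum_{k=0}^Ky_k^ta_k(S).\tag{4}$$
Then multiply each $u_k$ by $1+\eta a_k(S_t)/n$. All numbers have polynomial bit length. Let $x$ be the average of the indicator vectors of the sets $S_t$.

Let $\bar\pi$, $\bar a_k$, and $Y$ be the averages over $t$ of $\pi(J\setminus S_t)$, $a_k(S_t)$, and $\sum_ky_k^ta_k(S_t)$, respectively. Since $z-z^2\le\ln(1+z)\le z$ for $z\ge0$, the final weights satisfy
$$\frac{\eta\tau}{n}\bar a_k-\tau\eta^2\le\ln u_k\le\ln\sum_lu_l\le\ln(K+1)+\frac{\eta\tau}{n}Y.$$
Hence $Y\ge\bar a_k-2n\eta=\bar a_k-\delta^2$. Comparing each $S_t$ with $A^*$ in (4) gives
$$\bar\pi+\frac Z\delta(\bar a_k-\delta^2)\le P^*+\frac Z\delta\qquad(0\le k\le K).$$
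For $k=0$, this says $\bar\pi\le P^*+\delta Z$. For $k\ge1$, using $\bar\pi\ge0$ and $P^*\le Z$, we get
$$\theta a_k(A_\theta)\le\sum_ja_k(j)x_j=\bar a_k\le1+\delta+\delta^2.$$
Finally, the integral in (3) is the value at $x$ of the Lovász extension of $S\mapsto\pi(J\setminus S)$. This extension is convex and agrees with the set function on indicator vectors [13]. The integral is therefore at most $\bar\pi$. □

## 3. Approximation Algorithms for the VSSP-PM Problem

### 3.1. Overview of the Algorithms in References [9, 11]

The scalar algorithm of Liu and Li guesses the largest accepted job, minimizes average load plus penalty, and applies list scheduling. Cheng and Wang run it after replacing each vector by its smallest coordinate or by its coordinate sum. The loss from this replacement multiplies the loss from list scheduling.

Our first algorithm keeps this outline but uses the weights (2). A very small job has weight about $q_j/r$ and causes almost no loss in list scheduling. A job of size $T$ may cause the full loss there, but it has its full size as weight. The two losses therefore do not compound.

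### 3.2. Jobs with Bounded Coordinate Ratio

For a positive integer $T$, let
$$\varphi(T)=\min_{A\subseteq J_T}\Bigl\{\frac{w^T(A)}m+\pi(J\setminus A)\Bigr\}.$$
We search for $T$ in the manner of dual approximation [17].

> **Algorithm 1.**
>
> *Input:* An instance with $r<\infty$. *Output:* A feasible solution.
>
> 1. Set $T_-=0$ and $T_+=\pi(J)$.
> 2. While $T_+-T_->1$, let $T=\lfloor(T_-+T_+)/2\rfloor$. Set $T_+=T$ if $\varphi(T)\le T$, and $T_-=T$ otherwise.
> 3. Find a set $A$ attaining $\varphi(T_+)$. Schedule $A$ by LPT on the sizes $q_j$, and reject $J\setminus A$.

**Theorem 5.** *For instances with finite $r$, Algorithm 1 is a combinatorial polynomial-time $\max\{2-1/m,\,r\}$-approximation algorithm.*

*Proof.* The algorithm performs $O(1+\log\pi(J))$ submodular minimizations. If $T\ge\mathrm{OPT}$, Lemma 2 gives $w^T(A_i^*)\le C^*$ for each $i$, so
$$\varphi(T)\le C^*+P^*\le T.$$
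Thus the search maintains $T_-<\mathrm{OPT}$ and $\varphi(T_+)\le T_+$. As OPT is an integer, the final value $T=T_+$ is at most OPT.

Let $W=w^T(A)/m$ and $P=\pi(J\setminus A)$, so that $W+P\le T$. By Lemma 3, the cost is at most
$$\max\{rW+P,\ W+P+(1-1/m)T\}\le\max\{r,\,2-1/m\}\cdot\mathrm{OPT}.\qquad\square$$

### 3.3. Fixed Dimension

From now on in this section, $r$ may be infinite. We use the following known result.

**Lemma 6** (see [5]). *For any $A\subseteq J$ and $\delta>0$, a schedule of $A$ with makespan at most $(1+\delta)C(A)$ can be found in time $f_0(d,\delta)\,|I|^{O(1)}$, for some function $f_0$.*

It remains to choose the accepted set. We group similar jobs, as is usual in approximation schemes [4, 5]. Let $1/\delta\ge8$ be an integer. For a given $Z$, put
$$D=(d/\delta+1)^d,\qquad\kappa=\delta/D,\qquad\gamma=\delta\kappa Z/d.$$
Partition $J_Z$ into classes as follows, with floors taken coordinatewise.

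* A job is *large* if $q_j>\kappa Z$. Large jobs are grouped by $\lfloor\mathbf p_j/\gamma\rfloor$ and have *mass* $s_j=1$.
* The other jobs are *small*. They are grouped by the vector $\mathbf v=(\delta/d)\lfloor(d/\delta)\mathbf p_j/q_j\rfloor$, with $\mathbf v=\mathbf0$ if $q_j=0$. They have mass $s_j=q_j/(\kappa Z)\le1$.

There are at most $D$ small classes and at most $(d/(\delta\kappa)+1)^d$ large classes. A job in the small class with vector $\mathbf v$ satisfies
$$q_j\mathbf v\le\mathbf p_j\le q_j\bigl(\mathbf v+(\delta/d)\mathbf1\bigr).\tag{5}$$

**Lemma 7.** *Let $Z\ge C^*$, $A\subseteq J_Z$, and $t\ge1$. Suppose that $|A\cap Q|\le\lfloor t\rfloor\,|A^*\cap Q|$ for every large class $Q$, and $s(A\cap Q)\le t\,(s(A^*\cap Q)+1)$ for every small class $Q$. Then $C(A)\le t\,(C^*+6\delta Z)$.*

*Proof.* We have $q(A_i^*)\le\|\mathbf p(A_i^*)\|_1\le dZ$. Hence the set $L_i$ of large jobs in $A_i^*$ has at most $d/\kappa$ members. Place the large jobs of $A$ by replacing each large job of $A^*$ with at most $\lfloor t\rfloor$ jobs of its class. Jobs of one large class differ by less than $\gamma$ in each coordinate. Machine $i$ therefore receives a load of at most
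$$t\bigl(\mathbf p(L_i)+(d/\kappa)\gamma\mathbf1\bigr)=t\bigl(\mathbf p(L_i)+\delta Z\mathbf1\bigr).$$

For a small class $Q$, give machine $i$ the quota $t(s(A_i^*\cap Q)+1)$. Fill the machines in turn with the jobs of $A\cap Q$, moving on once the assigned mass exceeds the quota. The quotas sum to at least $s(A\cap Q)$, so all jobs are placed. Each quota is exceeded by at most $1\le t$. Thus machine $i$ receives total size at most $t(q(A_i^*\cap Q)+2\kappa Z)$ from $Q$. By (5) and $\mathbf v+(\delta/d)\mathbf 1\le2\cdot\mathbf 1$, the corresponding load is at most
$$t\Bigl(\mathbf p(A_i^*\cap Q)+\frac\delta d\,q(A_i^*\cap Q)\mathbf1+4\kappa Z\mathbf1\Bigr).$$
Summed over the small classes, the last two terms in the parentheses contribute at most $\delta Z+4\kappa ZD=5\delta Z$ per coordinate. The total load of machine $i$ is at most $t(\mathbf p(A_i^*)+6\delta Z\mathbf1)$. □

Let $G$ consist of $0$ and the powers of $1+\delta$ in $[1,2n]$.

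> **Algorithm 2.**
>
> *Input:* An instance and $\delta$. *Output:* A feasible solution.
>
> 1. For each power of two $Z\in[1,2\pi(J)]$ and each choice of numbers $b_Q\in G$, one per class, perform Steps 2 and 3.
> 2. Obtain $B$ from $J_Z$ by deleting the jobs of positive mass in classes with $b_Q=0$. For each class with $b_Q>0$, let $a_Q(j)=s_j/b_Q$ on $Q$ and $a_Q(j)=0$ elsewhere. Apply Lemma 4.
> 3. For each level set $A_\theta$, schedule $A_\theta$ by Lemma 6 and reject the other jobs.
> 4. Return the cheapest solution found.

**Theorem 8.** *For $\varepsilon>0$ and $1/\delta=\max\{8,\lceil51/\varepsilon\rceil\}$, Algorithm 2 is a $(2+\varepsilon)$-approximation algorithm with running time $f(d,\varepsilon)\,|I|^{O(1)}$, for some function $f$.*

*Proof.* The number of classes is at most some $K=K(d,\delta)$. Since $(\ln x)^K\le K!\,x$ for $x\ge1$, the number $|G|^K$ of choices is at most $n$ times a function of $d$ and $\delta$. This gives the running time.

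Consider the iteration in which $Z$ satisfies (1) and each $b_Q$ is the least element of $G$ that is at least $s(A^*\cap Q)$. The hypotheses of Lemma 4 hold. Moreover, $b_Q\le(1+\delta)|A^*\cap Q|$ for large classes, and $b_Q\le(1+\delta)(s(A^*\cap Q)+1)$ for small classes. Since $(1+\delta)(1+2\delta)\le1+4\delta$, (3) gives
$$|A_\theta\cap Q|\le\frac{1+4\delta}\theta|A^*\cap Q|,\qquad s(A_\theta\cap Q)\le\frac{1+4\delta}\theta\bigl(s(A^*\cap Q)+1\bigr)\tag{6}$$
for large and small classes, respectively. For classes with $b_Q=0$, these bounds hold by the definition of $B$.

For every $\theta\in[1/2+2\delta,1]$, Lemma 7 therefore applies with $t=2$. As $\pi\ge0$, (3) shows that some $\theta$ in this interval has
$$\pi(J\setminus A_\theta)\le\frac{P^*+\delta Z}{1/2-2\delta}\le(2+16\delta)(P^*+\delta Z).$$
Using $\delta\le1/8$ and $Z\le2\,\mathrm{OPT}$, the cost for this level set is at most
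$$2(1+\delta)(C^*+6\delta Z)+(2+16\delta)(P^*+\delta Z)\le(2+51\delta)\,\mathrm{OPT}.\qquad\square$$

**Corollary 9.** *For fixed $m$, $d$, and $\varepsilon>0$, VSSP-PM has a polynomial-time $(e/(e-1)+\varepsilon)$-approximation algorithm.*

*Proof.* The set $A^*$ has at most $md/\kappa$ large jobs. In Algorithm 2, also enumerate this set of jobs and delete all other large jobs from $B$. In the correct iteration, $|A_\theta\cap Q|\le|A^*\cap Q|$ for every large class. By (6), Lemma 7 then applies with $t=(1+4\delta)/\theta$ for every $\theta$. For $\theta$ uniform on $[1/e,1]$, the mean of $1/\theta$ is $e/(e-1)$. The mean cost is thus at most
$$\frac e{e-1}\Bigl((1+\delta)(1+4\delta)(C^*+6\delta Z)+P^*+\delta Z\Bigr)=\Bigl(\frac e{e-1}+O(\delta)\Bigr)\mathrm{OPT}.\qquad\square$$

### 3.4. Arbitrary Dimension

Let $\lambda$ be the least integer with $\lambda\ge3$ and $(\lambda/3)^{\lambda-1}\ge d^2$. Then $\lambda=O(\log d/\log\log d)$ as $d\to\infty$. The next lemma follows the method of Im et al. [7], which assigns jobs at random and redistributes the overloaded machines. We prove the form that we need.

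**Lemma 10.** *If $A\subseteq J_L$ and $\|\mathbf p(A)\|_\infty\le mL$ for some $L>0$, a deterministic combinatorial polynomial-time algorithm schedules $A$ with makespan at most $(\lambda+2)L$.*

*Proof.* Scale so that $L=1$. For an assignment $(A_1,\dots,A_m)$, define
$$\Phi=\sum_{i=1}^m\sum_{k=1}^d\prod_{j\in A_i}\bigl(1+(\lambda-1)p_j^k\bigr).$$
Under independent uniform assignment,
$$\mathbb E\Phi=m\sum_k\prod_{j\in A}\bigl(1+(\lambda-1)p_j^k/m\bigr)\le md\,e^{\lambda-1}.$$
Conditional expectations have the same explicit product form. We can therefore assign the jobs one at a time without increasing the conditional expectation. Let $L_i=\|\mathbf p(A_i)\|_\infty$ in the resulting assignment. Since $\lambda^z\le1+(\lambda-1)z$ on $[0,1]$, we have $\sum_i\lambda^{L_i}\le md\,3^{\lambda-1}$.

Remove all jobs from the machines with $L_i>\lambda$. The function $z\lambda^{-z}$ decreases for $z\ge1$, so the removed jobs have total size at most
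$$d\sum_{i:L_i>\lambda}L_i\le d\,\lambda^{1-\lambda}\sum_i\lambda^{L_i}\le md^2(3/\lambda)^{\lambda-1}\le m.$$
List scheduling of these jobs alone, by their sizes, has makespan at most $2$. Superimposing the two schedules proves the lemma. □

**Theorem 11.** *VSSP-PM has a deterministic combinatorial polynomial-time algorithm with ratio $8\lambda+22=O(\log d/\log\log d)$.*

*Proof.* Try all powers of two $Z\in[1,2\pi(J)]$ and keep the best solution. For each, apply Lemma 4 with $B=J_Z$, $\delta=1/2$, and $a_k(j)=p_j^k/(mZ)$. When (1) holds, some level set $A$ with $\theta\ge1/2$ has $\|\mathbf p(A)\|_\infty\le4mZ$ and $\pi(J\setminus A)\le3Z$. Lemma 10 with $L=4Z$ gives cost at most $(4\lambda+11)Z\le(8\lambda+22)\mathrm{OPT}$. □

## 4. Lower Bounds for the VSSP-PM Problem

### 4.1. The Factor $r$

ETH [18] asserts that, for some $\alpha>0$, no deterministic algorithm solves 3-SAT on $N$ variables in time $O(2^{\alpha N})$.

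The reductions in [4, 8] use vectors with zero entries, for which $r=\infty$. To obtain a gap near $r$ with entries in $\{1,r\}$, we force a whole machine's share of jobs to take the value $r$ in a common coordinate. Splitting an assignment into blocks and encoding it is familiar from parameterized inapproximability [19, 20]. Shifting the encoded assignment so that it covers all jobs is in the spirit of Feige and Kilian [21] and of packed secret sharing [22].

**Theorem 12.** *Assume ETH, and fix a rational $r>1$ and $\varepsilon>0$. When $m$ and $d$ are part of the input, there is no deterministic polynomial-time $(r-\varepsilon)$-approximation for instances whose entries lie in $\{1,r\}$, up to scaling. This holds with additive penalties, and also without rejection.*

*Proof.* Let $c=\lceil r^2/\varepsilon\rceil+1$. Fix a positive integer $h$, to be chosen later, and a prime $\ell$ with $ch\le\ell\le2ch$. Let $F=\mathbb F_\ell$. Given a 3-SAT formula with $N$ variables, arrange the variables in $h$ rows and $M=\lceil N/h\rceil$ columns, adding unused variables if necessary. A matrix $X\in F^{h\times M}$ represents an assignment, with nonzero entries read as true.

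For $U\subseteq[M]$, a *frame* is a set of $h+1$ points of $F\times F^U$ with distinct first entries. It lies on the graph of a unique map
$$a\longmapsto\rho+\sum_{t=1}^ha^tX_t,\qquad\rho,X_1,\dots,X_h\in F^U.$$
The rows $X_1,\dots,X_h$ assign values to the variables in the columns $U$. Call the frame *refuted* if this assignment falsifies a clause whose variables all lie in those columns. Interpolation is coordinatewise, so projecting a frame onto fewer columns restricts its assignment to those columns.

A *test* is a pair $(U,B)$ with $U\subseteq[M]$, $|U|\le3\cdot2^\ell$, and $B\subseteq F\times F^U$, such that every frame contained in $B$ is refuted. For fixed $h$, all tests can be listed in time polynomial in $N$.

The instance has one job for each $(a,v)\in F\times F^M$, one dimension for each test, and $m=\ell^M$ machines. Thus $n=\ell m$. In dimension $(U,B)$, job $(a,v)$ has entry $r$ if $(a,v|_U)\in B$, and entry $1$ otherwise. Set $\pi(R)=r\ell|R|$.

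*Case 1: the formula has a satisfying assignment $X$.* Index the machines by $\rho\in F^M$. Give machine $\rho$ the $\ell$ jobs
$$\Bigl(a,\ \rho+\sum_{t=1}^ha^tX_t\Bigr),\qquad a\in F.$$
Every job is assigned exactly once. Suppose that $h+1$ jobs on one machine had entry $r$ in dimension $(U,B)$. Their projections would form a frame in $B$ whose assignment is a restriction of $X$. Such a frame is not refuted, which contradicts the definition of a test. Hence
$$\mathrm{OPT}\le\ell+(r-1)h.$$

*Case 2: the formula is unsatisfiable.* A solution that rejects a job costs at least $r\ell$. In any other solution, some machine holds a set $S$ of $\ell$ jobs. Each frame in $S$ determines an assignment to all variables, so we can choose a clause that it falsifies. Let $U$ be the set of columns used by the chosen clauses. There are at most $2^\ell$ frames in $S$, so $|U|\le3\cdot2^\ell$.

Let $B=\{(a,v|_U):(a,v)\in S\}$. Every frame in $B$ is the projection of a frame in $S$, and it is refuted by the clause chosen for that frame. Thus $(U,B)$ is a test. All jobs of $S$ have entry $r$ in this dimension, so
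$$\mathrm{OPT}\ge r\ell.$$

The ratio between the two bounds is
$$\frac{r\ell}{\ell+(r-1)h}\ge\frac r{1+(r-1)/c}\ge r-\frac{r(r-1)}c>r-\varepsilon.$$
An $(r-\varepsilon)$-approximation therefore decides satisfiability. Suppose that it runs in time $O(|I|^b)$. Since $n\le\ell^{N/h+2}$, and we may take $b\ge2$, the construction and the algorithm together take time
$$2^{\,bN\log_2(2ch)/h}\cdot N^{O_h(1)}.$$
The constants $b$ and $c$ do not depend on $h$, and $\log_2(2ch)/h\to0$. A sufficiently large constant $h$ contradicts ETH. □

### 4.2. The Factor 2

The next bound is a direct use of the hidden-set technique of Svitkina and Fleischer [12].

**Theorem 13.** *Fix $d\ge1$ and $\varepsilon>0$. When $m$ is part of the input, no deterministic algorithm making polynomially many oracle queries has ratio $2-\varepsilon$, even for $r=1$ and monotone $\pi$.*

*Proof.* For a large integer $t$, let $k=t^2$, $n=2t^4$, and $m=n-k$. Every job has vector $(k,\dots,k)$. For a $k$-element set $H\subseteq J$, define
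$$\pi_0(R)=2\min\{|R|,k\},\qquad\pi_H(R)=2\min\bigl\{|R\setminus H|+\min\{|R\cap H|,t\},\ k\bigr\}.$$
Each is twice a matroid rank function, hence monotone and submodular. Under $\pi_0$, every solution costs at least $2k$, because it either rejects at least $k$ jobs or puts two jobs on one machine. Under $\pi_H$, rejecting $H$ gives cost $k+2t$.

Fix $R$ and a subset $R'\subseteq R$ of size $\min\{|R|,k\}$. If $|R'\cap H|\le t$, then
$$\pi_0(R)\ge\pi_H(R)\ge\pi_H(R')=2|R'|=\pi_0(R).$$
For uniformly random $H$, it follows that
$$\Pr[\pi_H(R)\ne\pi_0(R)]\le\binom kt(k/n)^t\le(k^2/n)^t=2^{-t}.$$
Run the algorithm on $\pi_0$. For large $t$, a union bound gives an $H$ such that $\pi_H$ and $\pi_0$ agree on every query and on the returned rejected set. The algorithm then returns the same solution on $\pi_H$, at cost at least $2k$. Its ratio is at least $2t/(t+2)$, which tends to $2$. □

Theorems 5, 8, 12, and 13 give the following.

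**Corollary 14.** *Consider deterministic polynomial-time algorithms in the value-oracle model, with $m$ part of the input.*

1. *For each fixed rational $r\ge1$, the best ratio on instances with coordinate ratio at most $r$ and unrestricted $d$ is exactly $\max\{2,r\}$, assuming ETH if $r>2$.*
2. *For each fixed $d$, the infimum of the achievable ratios is $2$.*

### 4.3. The Role of the Running Time

For large $r$ and small $\varepsilon$, Theorem 12 cannot be strengthened to NP-hardness unless NP has quasi-polynomial-time algorithms. This follows from our last result, which uses a configuration relaxation and greedy covering.

**Proposition 15.** *For finite $r$, VSSP-PM has a $(4\lceil\ln r\rceil+16)$-approximation algorithm with running time $|I|^{O(r\log|I|)}$.*

*Proof.* As before, we may assume (1). Let $g=\lceil\log_2(2md)\rceil$. Call $j\in J_Z$ *long* if $q_j>Z/g$, and *short* otherwise. A *configuration* is a set $S$ of long jobs with $\|\mathbf p(S)\|_\infty\le Z$. It satisfies $q(S)\le rZ$, so $|S|\le rg$. There are thus at most $(n+1)^{rg}$ configurations.

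Minimize the Lovász extension $\int_0^1\pi(J\setminus A_\theta)\,d\theta$ over $x\in[0,1]^{J_Z}$ and $y\ge0$ subject to
$$\sum_jp_j^kx_j\le mZ\ \ (k\in[d]),\qquad\sum_Sy_S\le m,\qquad\sum_{S\ni j}y_S\ge x_j\ \ (j\text{ long}).$$
The ellipsoid method solves this program in time polynomial in its size [23]. The optimal schedule gives a feasible point of value $P^*$. Hence some level set $A$ with $\theta\ge1/2$ has $\pi(J\setminus A)\le2P^*$ and $\|\mathbf p(A)\|_\infty\le2mZ$.

The weights $2y_S$ sum to at most $2m$ and fractionally cover the long jobs of $A$. These jobs therefore have total size at most $2mrZ$. For any subset of them, some configuration covers at least a $1/(2m)$ fraction of its size. So $2m\lceil\ln r\rceil$ greedily chosen configurations leave total size at most $2mZ$ uncovered. Distribute the chosen configurations evenly among the machines, keeping each covered job of $A$ once, and list schedule the remainder. The makespan is at most $(2\lceil\ln r\rceil+3)Z$.

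For the short jobs, scale $Z/g$ to $1$ and use the potential in the proof of Lemma 10 with $2$ in place of $\lambda$. This yields $2^{L_i}\le md\,e^{2g}$, so $L_i\le4g$ for all $i$. In the original units, the makespan of these jobs is at most $4Z$. The total cost is at most $(2\lceil\ln r\rceil+7)Z+2P^*$, and (1) completes the proof. □

## 5. Conclusions

We improved the ratio $(2-1/m)\min\{r,d\}$ for VSSP-PM to $\max\{2-1/m,r\}$, to $2+\varepsilon$ in fixed dimension, and to $O(\log d/\log\log d)$ in general. When the number of machines is part of the input, the first two guarantees are optimal in the sense of Corollary 14.

We have not determined the best ratio for each fixed pair $(m,d)$, nor whether the $\varepsilon$ in Theorem 8 can be removed. The function $f(d,\varepsilon)$ in that theorem is very large, and a more practical algorithm with the same ratio would also be of interest.
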